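\documentclass[conference, a4paper, onecolumn]{IEEEtran}
\usepackage{amsthm, amsmath, amssymb, mathtools, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\step}[1]{\par\noindent\textbf{Step~#1.}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal Randomized Responses for Arbitrary Private Data
under $(\epsilon,\delta)$-Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much Fisher information a randomized response can carry under $(\epsilon,\delta)$-differential privacy.
Yoshida, Yung, and Hayashi found the maximum for binary private data and $\epsilon=0$.
We find it for every regular one-parameter family on an arbitrary set, every $\delta$, and every $\epsilon\le\frac12\ln2$.
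An optimal mechanism discloses the private data with probability $\delta$
and otherwise applies binary randomized response to the thresholded score.
The constant $\frac12\ln2$ is sharp.
For every larger $\epsilon$ and every $\delta\in(0,1)$, there is a family on three points for which
disclosure with probability $\delta$ combined with any $(\epsilon,0)$-private mechanism is suboptimal.
For $\epsilon=0$ and finite private data sets, we also solve the weighted problem for every number of disclosed symbols,
and we give a closed formula for the largest normalized trace of the Fisher information matrix
when the whole distribution is unknown.
\end{abstract}

\begin{IEEEkeywords}
randomized response, $(\epsilon,\delta)$-differential privacy, $l^1$-norm, Fisher information, parameter estimation
\end{IEEEkeywords}

\section{Introduction}\label{S1}
An investigator who surveys a population usually wants to know a parameter of the population
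and has no need for the answer of any particular respondent.
Randomized response \cite{Warner} exploits this.
A respondent with private data $X=x\in\X$ draws disclosed data $Y\in\Y$ from a distribution $p_x$ and reports only $Y$.
Privacy requires the distributions $p_x$ to be close to one another, while accuracy requires them to differ.
We measure accuracy by the Fisher information of $Y$, whose inverse is the asymptotic variance of an efficient estimator.

Yoshida, Yung, and Hayashi \cite[Theorem~1]{YYH} resolved this trade-off for $|\X|=2$ under a weighted $l^1$-norm constraint,
which for equal weights is $(0,\delta)$-differential privacy (DP).
They found the maximum both for $|\Y|=2$ and for $|\Y|\ge3$, and left the case $|\X|\ge3$ open.
For $|\X|=2$ and general $(\epsilon,\delta)$, Kairouz, Oh, and Viswanath \cite{KOV} showed that it is optimal
to disclose $X$ with probability $\delta$ and to use binary randomized response otherwise.
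They too posed the case of larger $\X$ as an open question.
For larger $\X$, exact solutions are available when $\delta=0$ \cite{KOV,GNCI,KS}, where each disclosed symbol is constrained separately.
When $\delta>0$, all disclosed symbols share one budget for each ordered pair of private values, and this separation is lost.

Our main result, Theorem~\ref{main}, removes the assumption $|\X|=2$ and allows $\epsilon>0$.
It gives the maximum Fisher information for every one-parameter family when $e^\epsilon\le\sqrt2$.
It also shows that $\sqrt2$ is exactly the point beyond which the structure of the binary solution can fail.
Two further results concern the size of $\Y$ when $\epsilon=0$.
Theorem~\ref{size} extends all three cases of \cite[Theorem~1]{YYH}, with weights, to all finite $\X$ and $\Y$.
Theorem~\ref{trace} treats the estimation of an entire distribution.
Table~\ref{T1} places these results among earlier ones.

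\begin{table}[ht]
\caption{Exact solutions of the trade-off problem}\label{T1}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
 & Constraint & Private data & $|\Y|$ & Unknown\\
\hline\hline
Holohan et al.\ \cite{HLM} & $(\epsilon,\delta)$-DP & binary & $2$ & one parameter\\
Kairouz et al.\ \cite{KOV} & $(\epsilon,\delta)$-DP & binary & unrestricted & one parameter\\
Yoshida et al.\ \cite{YYH} & weighted $l^1$-norm & binary & any given size & one parameter\\
Ghazi et al.\ \cite{GNCI} & $(\epsilon,0)$-DP & finite & any given size & one of two hypotheses\\
Nam et al.\ \cite{NTL} & $(\epsilon,\delta)$-DP & finite & $2$ & distribution\\
\hline
Theorem~\ref{main} & $(\epsilon,\delta)$-DP, $e^\epsilon\le\sqrt2$ & arbitrary & unrestricted & one parameter\\
Theorem~\ref{size} & weighted $l^1$-norm & finite & any given size & one parameter\\
Theorem~\ref{trace} & $(0,\delta)$-DP & finite & any given size & distribution\\
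\hline
\end{tabular}
\end{table}

Section~\ref{S2} formulates the problem and states the three theorems.
Sections~\ref{S3} and~\ref{S4} prove the two parts of Theorem~\ref{main}, and Section~\ref{S5} proves the other two theorems.
Section~\ref{S6} compares the results and methods with earlier work, and Section~\ref{S7} lists what remains open.

\section{Optimal estimation}\label{S2}
Let $\{P_\theta\}$ be a one-parameter family of distributions on a measurable space $\X$.
We fix a point $\theta$ at which the family is differentiable in quadratic mean, and write $\E$ for expectation when $X\sim P_\theta$.
The score $s=s(X)$ satisfies $\E s=0$, and we assume $0<I_\theta:=\E s^2<\infty$.
On a finite set, $s(x)=\frac{d}{d\theta}\ln P_\theta(x)$.

A \emph{mechanism} is a Markov kernel $p=(p_x)_{x\in\X}$ from $\X$ to a set $\Y$. It is $(\epsilon,\delta)$-DP if
\begin{equation}
p_x(T)\le e^\epsilon p_{x'}(T)+\delta\quad\text{for all }x,x'\in\X\text{ and all events }T\subset\Y. \label{DP}
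\end{equation}
The score of $Y$ is $\hat s:=\E[s\mid Y]$, and its Fisher information is $J_\theta(p):=\E\hat s^2$.
When $\Y$ is finite, we call the functions $v_y(x):=p_x(y)$ the \emph{columns} of $p$. With $0/0:=0$, we then have
\begin{equation}
J_\theta(p)=\sum_{y\in\Y}\frac{\E[sv_y]^2}{\E v_y}. \label{J}
\end{equation}
Let $J^*_\theta(\epsilon,\delta)$ be the supremum of $J_\theta(p)$ over all $\Y$ and all $(\epsilon,\delta)$-DP mechanisms.

Throughout the paper, we put
\[
t:=e^\epsilon,\qquad \kappa:=t-1,\qquad [u]^\pm:=\max\{\pm u,0\}.
\]
\emph{Binary randomized response} for a set $S\subset\X$ answers the question whether $X\in S$,
truthfully with probability $t/(t+1)$ and falsely otherwise. By \eqref{J}, its Fisher information is
\[
B(S):=\frac{\kappa^2\,\E[s1_S]^2}{\{1+\kappa P_\theta(S)\}\{t-\kappa P_\theta(S)\}}=B(S^c).
\]
A \emph{threshold set} is a set of the form $\{s>\tau\}$ or $\{s\ge\tau\}$.
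Let $B_\theta(\epsilon)$ be the maximum of $B(S)$ over threshold sets.
The maximum exists because $\tau\mapsto B(\{s>\tau\})$ is right-continuous,
has left limits $B(\{s\ge\tau\})$, and tends to zero at $\pm\infty$.

\begin{theorem}\label{main}
(i) Assume $1\le e^\epsilon\le\sqrt2$ and $\delta\in[0,1]$. Then every family as above satisfies
\begin{equation}
J^*_\theta(\epsilon,\delta)=\delta I_\theta+(1-\delta)B_\theta(\epsilon). \label{formula}
\end{equation}
The value is attained by the mechanism with $\Y=\X\sqcup\{\mathrm{YES},\mathrm{NO}\}$ that discloses $X$ with probability $\delta$
and otherwise uses binary randomized response for a threshold set maximizing $B$.

(ii) Assume $e^\epsilon>\sqrt2$ and $\delta\in(0,1)$. Then there is a family with $|\X|=3$ such that
\[
J^*_\theta(\epsilon,\delta)>\delta I_\theta+(1-\delta)J^*_\theta(\epsilon,0).
\]
In particular, \eqref{formula} fails for this family.
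\end{theorem}

Three points are the fewest possible in (ii), by the binary result of \cite{KOV}.
The following example shows (i) at work on continuous data.

\begin{corollary}\label{gauss}
For the Gaussian family $N(\theta,1)$ and $1\le e^\epsilon\le\sqrt2$, we have
$J^*_\theta(\epsilon,\delta)=\delta+(1-\delta)\frac2\pi\tanh^2(\epsilon/2)$.
\end{corollary}
\begin{proof}
The score is standard Gaussian. For $S=\{s>\tau\}$ and $\rho=P_\theta(S)$, we have $\E[s1_S]^2=e^{-\tau^2}/(2\pi)$.
The denominator of $B(S)$ is $t+\kappa^2\rho(1-\rho)\ge(t+1)^2\rho(1-\rho)$.
Comparing the Gaussian measure of the square $[-|\tau|,|\tau|]^2$ with that of its circumscribed disc gives
$(1-2\rho)^2\le1-e^{-\tau^2}$, that is, $e^{-\tau^2}\le4\rho(1-\rho)$.
Hence $B(S)\le(2/\pi)\kappa^2/(t+1)^2$, with equality at $\tau=0$.
\end{proof}

We next restrict the size of $\Y$. Let $|\X|=k<\infty$, and fix weights $w_x>0$ and a number $0<a\le\min_xw_x$.
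Consider the constraint
\begin{equation}
w_xp_x(T)+w_{x'}p_{x'}(T^c)\ge a\quad\text{for all }x,x'\in\X\text{ and }T\subset\Y, \label{W}
\end{equation}
or equivalently $\|w_xp_x-w_{x'}p_{x'}\|_1\le w_x+w_{x'}-2a$.
For $w_x\equiv1$ and $a=1-\delta$, this is $(0,\delta)$-DP.
For $k=2$ and $(w_0,w_1)=(1-w,w)$, it is the constraint of \cite{YYH}.
The \emph{erasure mechanism} $\bar p$ outputs an extra symbol $*$ with probability $b(x):=a/w_x$ and outputs $x$ otherwise.
Its $k+1$ symbols have the probabilities and scores
\[
\mu_x=P_\theta(x)(1-b(x)),\quad s_x=s(x),\qquad \mu_*=\E b,\quad s_*=\E[bs]/\E b.
\]

\begin{theorem}\label{size}
For every $m\ge1$, the maximum of $J_\theta(p)$ under \eqref{W} and $|\Y|\le m$ equals
\[
\max_{\mathcal{C}}\sum_{C\in\mathcal{C}}\frac{\bigl(\sum_{u\in C}\mu_us_u\bigr)^2}{\sum_{u\in C}\mu_u},
\]
where $\mathcal{C}$ ranges over the partitions of $\X\sqcup\{*\}$, sorted by score, into at most $m$ consecutive blocks.
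It is attained by applying $\bar p$ and reporting the block of the result.
For $m\ge k+1$, the mechanism $\bar p$ is optimal and the maximum is
$I_\theta-\E[bs^2]+\E[bs]^2/\E b$.
\end{theorem}

When $k=2$, the score $s_*$ lies between the other two.
The two partitions into two blocks give cases (i) and (ii) of \cite[Theorem~1]{YYH}, and $\bar p$ gives case (iii).

The mechanism $\bar p$ depends neither on $\theta$ nor on the family.
For a vector parameter, Theorem~\ref{size} can be applied in each direction,
so $\bar p$ maximizes the Fisher information matrix in the positive semidefinite order.
With fewer than $k+1$ symbols, different directions compete.
The next theorem measures this effect by the normalized trace, which does not depend on the parametrization.
Here $I_\theta$ and $J_\theta(p)$ denote Fisher information matrices.

\begin{theorem}\label{trace}
Let $\{P_\theta\}$ be the family of all strictly positive distributions on $k\ge2$ points.
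Assume $\delta\in(0,1)$ and $2\le m\le k+1$, and let $\sigma$ be the sum of the $m-1$ smallest probabilities $P_\theta(x)$.
Then, over $(0,\delta)$-DP mechanisms with $|\Y|=m$,
\[
\max_p\ \tr\bigl(I_\theta^{-1}J_\theta(p)\bigr)=(m-1)\delta-\frac{\delta(1-\delta)\sigma}{1-\delta\sigma}.
\]
An optimal mechanism discloses each of the $m-1$ least likely values with probability $\delta$
and outputs $*$ in all other cases.
\end{theorem}

\section{Optimization for $e^\epsilon\le\sqrt2$}\label{S3}
We prove Theorem~\ref{main}(i) by bounding the contribution of each column
by a linear term plus a weighted sum of its violations of $(\epsilon,0)$-DP.
The privacy constraint is used only through the following lemma.
An \emph{average} is a map $L:v\mapsto\int v\,d\nu$, where $\nu$ is a probability measure on $\X$.
Evaluation at a point is an example.

\begin{lemma}\label{avg}
Let $v_y$, $y\in\Y$, be the columns of an $(\epsilon,\delta)$-DP mechanism with finite $\Y$.
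Any averages $L$ and $L'$ satisfy $\sum_yLv_y=1$ and $\sum_y[Lv_y-tL'v_y]^+\le\delta$.
\end{lemma}
\begin{proof}
The first claim follows from $\sum_yv_y=1$.
For the second, take $T=\{y:Lv_y>tL'v_y\}$ in \eqref{DP}, and apply $L$ in $x$ and $L'$ in $x'$.
\end{proof}

The next lemma supplies some of the weights, and it shows where the constant $\sqrt2$ comes from.

\begin{lemma}\label{split}
Assume $1<t\le\sqrt2$, and put $q_z(\xi):=t-z^2+2z\xi$.
There are continuous functions $\beta_\pm:\mathbb{R}\to[0,\infty)$ such that, for all $\xi\in\mathbb{R}$ and $z\ge0$,
\[
\beta_+(\xi)+\beta_-(\xi)=t+\xi^2,\qquad q_{\pm z}(\xi)\le\beta_\pm(\xi)+\frac{([1-z]^+)^2}{\kappa}.
\]
\end{lemma}
\begin{proof}
Write $\omega(z):=([1-z]^+)^2/\kappa$, and define
\[
\beta_+(\xi):=\max_{z\ge0}\,[q_z(\xi)-\omega(z)]^+,\qquad \beta_-(\xi):=t+\xi^2-\beta_+(\xi).
\]
The function $\beta_+$ is finite and convex, hence continuous.
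Since $q_z(\xi)\le t+\xi^2$ for all real $z$, we have $\beta_-\ge0$.
It remains to show $q_{-z'}(\xi)\le\beta_-(\xi)+\omega(z')$ for $z'\ge0$. This is clear if $\beta_+(\xi)=0$.
Otherwise $\beta_+(\xi)=q_z(\xi)-\omega(z)$ for some $z\ge0$. We have
\[
q_z(\xi)+q_{-z'}(\xi)=2t+\xi^2-2zz'-(\xi-z+z')^2,
\]
so it suffices to prove $2zz'+\omega(z)+\omega(z')\ge t$.
Truncating $z$ and $z'$ at $1$ does not increase the left-hand side.
On $[0,1]^2$ that side is a quadratic function, convex because $\kappa\le1$, and stationary at $z=z'=1/t$.
Its minimum is therefore $2/t^2+2\kappa/t^2=2/t$, which is at least $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
The stated mechanism satisfies \eqref{DP}.
Its two branches have disjoint outputs, so its Fisher information is the right-hand side of \eqref{formula}.

For the upper bound, let $p$ be any $(\epsilon,\delta)$-DP mechanism. We make three reductions.
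First, we may assume that $\Y$ is finite:
replacing $Y$ by a fine finite-valued quantization of $\hat s$ preserves \eqref{DP} and loses arbitrarily little of $\E\hat s^2$.
Second, we may assume $t>1$, since the case $t=1$ follows by letting $\epsilon\downarrow0$ and using $B_\theta(\epsilon)\le\kappa^2I_\theta$.
Third, $B_\theta(\epsilon)>0$ and the desired inequality is homogeneous in $s$, so we may rescale $s$ to have
\[
B_\theta(\epsilon)=t.
\]
We must show $\E\hat s^2\le\delta\,\E s^2+(1-\delta)t$.
The setting is symmetric under $s\mapsto-s$. We will use these consequences of $t\le\sqrt2$:
\begin{equation}
t\kappa\le1,\qquad t^2\le\frac1\kappa,\qquad t-\frac1t\le\frac1t,\qquad \frac2\kappa-3-\kappa\ge1. \label{num}
\end{equation}

\step1
We record what the normalization implies. Let $S$ be a threshold set and $\rho=P_\theta(S)$.
From $B(S)\le t$ and the arithmetic-geometric mean inequality, every $z>0$ satisfies
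\[
2z\kappa\,\E[s1_S]\le z^2(1+\kappa\rho)+t(t-\kappa\rho).
\]
For $S=\{t-z^2+2zs\ge0\}$ we have $\E[t-z^2+2zs]^-=(z^2-t)(1-\rho)+2z\E[s1_S]$. Therefore
\begin{equation}
\kappa\,\E[t-z^2+2zs]^-\le t(1+z^2)\qquad(z>0). \label{pure}
\end{equation}
Here and below, $\E[\,\cdot\,]^\pm$ means the expectation of the positive or negative part.

Let $c_+,c_->0$ be the unique solutions of $\kappa\,\E[\pm s-c_\pm]^+=c_\pm$. We claim that
\begin{equation}
1\le c_\pm\le t. \label{c}
\end{equation}
For $S=\{s>c_+\}$ we have $\kappa\E[s1_S]=c_+(1+\kappa\rho)$, and thus
$t\ge B(S)=c_+^2(1+\kappa\rho)/(t-\kappa\rho)\ge c_+^2/t$.
This gives $c_+\le t$, and by symmetry $c_-\le t$.
Next, every threshold set satisfies $\kappa\E[(s-c_+)1_S]\le c_+$ and $\kappa\E[(-s-c_-)1_{S^c}]\le c_-$. Hence
\[
0\le\kappa\E[s1_S]\le\min\{c_+(1+\kappa\rho),\ c_-(t-\kappa\rho)\}.
\]
It follows that $t=B_\theta(\epsilon)\le c_+c_-$, which proves \eqref{c}.

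Now define
\[
\xi:=\max\{-c_-,\min\{s,c_+\}\},\qquad M_\pm:=\frac{c_\pm}\kappa,\qquad n_\pm:=\frac{[\pm s-c_\pm]^+}{M_\pm}.
\]
Then
\begin{equation}
\E n_\pm=1,\qquad s=\xi+M_+n_+-M_-n_-,\qquad \E\xi=M_--M_+. \label{dec}
\end{equation}

\step2
We bound the contribution of $\hat s$ outside $[-c_-,c_+]$.
Let $c\ge c_+$ and $\alpha:=\E[s-c]^+$. Then $\kappa\alpha\le c$, so $\E[c-s]^+=\alpha+c\ge t\alpha$.
If $\alpha>0$, let $L$ and $L'$ be the averages whose densities with respect to $P_\theta$
are proportional to $[s-c]^+$ and $[c-s]^+$. Then
$\E[(s-c)v_y]\le\alpha(Lv_y-tL'v_y)$ for each $y$, and Lemma~\ref{avg} gives
\[
\E[\hat s-c]^+\le\delta\,\E[s-c]^+.
\]
This also holds when $\alpha=0$. Integrating over $c\ge c_+$ and using symmetry, we obtain
\begin{equation}
\E\bigl([\pm\hat s-c_\pm]^+\bigr)^2\le\delta\,\E\bigl([\pm s-c_\pm]^+\bigr)^2. \label{tail}
\end{equation}
Put
\[
H(u):=u^2-([u-c_+]^+)^2-([-u-c_-]^+)^2=\max_{-c_-\le z\le c_+}(2zu-z^2).
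\]
By \eqref{tail}, it remains to prove
\begin{equation}
\E H(\hat s)\le t+\delta\{\E H(s)-t\}. \label{goal}
\end{equation}
Note that $\E H(s)=\E\xi^2+2c_+M_++2c_-M_-$.

\step3
We reduce \eqref{goal} to an inequality for one column.
From now on, $q_z$ and $\beta_\pm$ are the functions of Lemma~\ref{split} evaluated at the random variable $\xi$. Define
\[
\lambda_\pm:=\frac{[q_{\pm c_\pm}]^-}{t},\qquad K_\pm:=2c_\pm M_\pm-t-\E\lambda_\pm.
\]
By \eqref{c}, we have $\lambda_+\le(c_+^2+2c_+c_--t)/t\le3c_+^2-1$.
So \eqref{num} gives $K_+\ge(2/\kappa-3)c_+^2-\kappa\ge1$, and likewise $K_-\ge1$.

For a bounded measurable function $v\ge0$ on $\X$, put $A_\pm:=\E[n_\pm v]$ and
\[
R_\pm(v):=\E\bigl(\beta_\pm[v-tA_\mp]^+\bigr)+\E\bigl(\lambda_\pm[A_\pm-tv]^+\bigr)+K_\pm[A_\pm-tA_\mp]^+.
\]
The quantities $A_+$, $A_-$, and $v(x)$ are averages of $v$, and all the weights are nonnegative. Lemma~\ref{avg} yields
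\begin{align}
\sum_y\{R_+(v_y)+R_-(v_y)\}
&\le\delta\{\E(\beta_++\beta_-+\lambda_++\lambda_-)+K_++K_-\}\nonumber\\
&=\delta\{\E H(s)-t\}. \label{budget}
\end{align}
We will show that every such $v$ and every $z\in[-c_-,c_+]$ satisfy
\begin{equation}
\E[(2zs-z^2)v]-t(A_++A_--\E v)\le R_+(v)+R_-(v). \label{key}
\end{equation}
Granting this, apply it to each $v_y$ with the $z$ that maximizes the first term, and sum over $y$.
The first terms add up to $\E H(\hat s)$, and the terms $A_++A_--\E v_y$ add up to $1$.
Thus \eqref{budget} gives \eqref{goal}.

\step4
We reduce \eqref{key} to four scalar inequalities. By symmetry, assume $0\le z\le c_+$.
Write $q_z=f+g-h$ with the nonnegative functions
\[
f:=\min\{[q_z]^+,\beta_+\},\qquad g:=[q_z-\beta_+]^+,\qquad h:=[q_z]^-.
\]
They satisfy
\begin{equation}
f\le\beta_+,\qquad g\le\beta_-,\qquad \kappa g\le([1-z]^+)^2,\qquad h\le t\lambda_+. \label{cap}
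\end{equation}
The bounds on $g$ follow from Lemma~\ref{split} and $q_z\le t+\xi^2$.
For the bound on $h$, observe that $q_z$ is concave in $z$ and $q_0>0$, so $q_z<0$ implies $q_{c_+}\le q_z$.

Let $\bar f,\bar g,\bar h$ be the expectations of $f,g,h$, and put
\[
U:=2zM_+-t+t\bar g-\bar h/t,\qquad V:=2zM_-+t-t\bar f.
\]
By \eqref{dec}, the left-hand side of \eqref{key} equals
\begin{align*}
&\E[q_zv]+(2zM_+-t)A_+-(2zM_-+t)A_-\\
&\quad=\E[f(v-tA_-)]+\E[g(v-tA_+)]+\E[(h/t)(A_+-tv)]+UA_+-VA_-.
\end{align*}
By \eqref{cap}, the three expectations on the last line are bounded by the corresponding terms of $R_+(v)+R_-(v)$.
It is therefore enough to show
\[
UA_+-VA_-\le K_+[A_+-tA_-]^++K_-[A_--tA_+]^+\qquad\text{for all }A_+,A_-\ge0.
\]
Both sides are linear on each of the three cones bounded by consecutive rays through $(1,0)$, $(t,1)$, $(1,t)$, and $(0,1)$.
So we only need
\begin{equation}
U\le K_+,\qquad tU\le V,\qquad U\le tV,\qquad -V\le K_-. \label{four}
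\end{equation}

\step5
We prove the first and last inequalities in \eqref{four}. We have
\[
q_z-q_{c_+}=(c_+-z)(c_++z-2\xi)\le2(c_+-z)(c_+-\xi).
\]
The right-hand side is nonnegative, so it also bounds $[q_{c_+}]^--[q_z]^-=t\lambda_+-h$.
Moreover, $\E(c_+-\xi)=tM_+-M_-$, and $\kappa\bar g\le c_+-z$ by \eqref{c} and \eqref{cap}. Hence
\begin{align*}
K_+-U&=2(c_+-z)M_+-t\bar g-\frac{\E(t\lambda_+-h)}t\\
&\ge\frac{2(c_+-z)M_-}t-t\bar g\ \ge\ \frac{c_+-z}\kappa\Bigl(\frac{2c_-}t-t\Bigr)\ \ge\ 0.
\end{align*}
Next, $f\le t+2zc_+\le t+2zt$ and $M_-\ge1/\kappa$. By \eqref{num},
\[
-V\le t\kappa+2z(t^2-1/\kappa)\le1\le K_-.
\]

\step6
We prove the two middle inequalities in \eqref{four}.
The identity $\bar f+\bar g-\bar h=t-z^2+2z(M_--M_+)$ gives
\begin{align}
V-tU&=t(1+z^2)-2zc_--\kappa(t\bar g+\bar h), \label{mid1}\\
tV-U&=t(1+z^2)+2zc_+-t\kappa\bar f-(t-1/t)\bar h. \label{mid2}
\end{align}
At each point of $\X$, at most one of $f$ and $h$ is nonzero. By \eqref{num} and \eqref{c},
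\[
t\kappa f\le t+2zc_+,\qquad (t-1/t)h\le(z^2+2zc_-)/t\le tz^2+2zc_+.
\]
Thus \eqref{mid2} is nonnegative.

For \eqref{mid1}, first let $1\le z\le c_+$.
Then $q_z<0$ where $\xi=-c_-$, and $q_z>0$ where $\xi=c_+$.
Consequently $[t-z^2+2zs]^-=[q_z]^-+2zM_-n_-$, and \eqref{pure} becomes
\begin{equation}
\kappa\,\E[q_z]^-\le t(1+z^2)-2zc_-\qquad(1\le z\le c_+). \label{pure2}
\end{equation}
Since $g=0$ for such $z$, \eqref{mid1} is nonnegative.

Finally, let $0\le z<1$. Then $q_z-zq_1=(1-z)(t+z)\ge0$, so $h\le z[q_1]^-$.
Because $c_+\ge1$, we may use \eqref{pure2} at the point $1$, which gives $\kappa\bar h\le2z(t-c_-)$.
Together with \eqref{cap}, this shows
\[
\kappa(t\bar g+\bar h)\le t(1-z)^2+2z(t-c_-)=t(1+z^2)-2zc_-.
\]
So \eqref{mid1} is nonnegative in this case too. This proves \eqref{four} and completes the proof.
\end{proof}

\section{Dependence on privacy level}\label{S4}
Disclosing a value whose score is zero adds nothing to the Fisher information.
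When $t>\sqrt2$, the budget $\delta$ of such a value can be put to better use,
namely on symbols with likelihood ratio $t^2$.

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Let $\X=\{-1,0,1\}$, $P_0(\pm1)=r$, and $P_0(0)=1-2r$, where $r>0$ will be small.
Take $P_\theta(x)\propto P_0(x)e^{\theta x}$ at $\theta=0$, so that $s(x)=x$ and $I_0=2r$.
A column $v=(v_{-},v_0,v_{+})$ contributes to \eqref{J} the amount
\begin{equation}
\frac{r^2(v_+-v_-)^2}{r(v_++v_-)+(1-2r)v_0}. \label{col}
\end{equation}

\step1
We bound $J_0^*(\epsilon,0)$. As before, finite $\Y$ suffices.
Every nonzero column of an $(\epsilon,0)$-DP mechanism is a positive multiple of a point of $[1,t]^3$. It satisfies
\[
\frac{(v_+-v_-)^2}{v_0}\le
\begin{dcases}
\frac{\kappa^2}t(v_++v_--v_0) & t\le2,\\
\frac{\kappa}{t+2}\{t(v_++v_-)-2v_0\} & t\ge2.
\end{dcases}
\]
Indeed, by homogeneity and convexity it suffices to check the vertices of the cube.
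If $v_+=v_-$, the left-hand side is zero and the right-hand side is nonnegative.
At $(1,1,t)$ and $(t,1,1)$, both sides equal $\kappa^2$.
At $(1,t,t)$ and $(t,t,1)$, the left-hand side is $\kappa^2/t$.
There the right-hand side is $\kappa^2/t$ for $t\le2$, and it is $\kappa^2t/(t+2)\ge\kappa^2/t$ for $t\ge2$.
Summing over the columns, we obtain
\begin{equation}
J^*_0(\epsilon,0)\le\frac{r^2\kappa^2}{1-2r}\max\Bigl\{\frac1t,\frac2{t+2}\Bigr\}. \label{pb}
\end{equation}

\step2
Consider the four columns
\begin{equation}
\frac{(1,1,t)}{t+2},\quad\frac{(t,1,1)}{t+2},\quad
\frac{(1,t^2,t)}{(t+1)(t+2)},\quad\frac{(t,t^2,1)}{(t+1)(t+2)}. \label{new}
\end{equation}
Their entries add up to $1$ at $x=\pm1$, and to $2(t^2+t+1)/\{(t+1)(t+2)\}<2$ at $x=0$.
For $x\ne x'$, the sum of $\min\{v(x),tv(x')\}$ over these columns is $1$.
For $x=\pm1$ this holds because the minimum is always $v(x)$.
For $x=0$ the sum is $2/(t+2)+(t+t^2)/\{(t+1)(t+2)\}=1$.

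Let $\tilde J$ be the sum of \eqref{col} over the columns \eqref{new}. Then
\[
\lim_{r\to0}\frac{\tilde J}{r^2\kappa^2}=\frac2{t+2}\Bigl(1+\frac1{t^2(t+1)}\Bigr)
=\frac1t+\frac{(t-1)(t^2-2)}{t^2(t+1)(t+2)}.
\]
For $t>\sqrt2$, this exceeds both $2/(t+2)$ and $1/t$.
By \eqref{pb}, we can fix $r$ such that $\tilde J>J_0^*(\epsilon,0)$.

\step3
Put $\gamma:=\min\{\delta,1-\delta\}>0$, and let $p'$ be an $(\epsilon,0)$-DP mechanism with finitely many outputs.
Form a mechanism $p$ from the following columns:
the columns of $p'$ multiplied by $1-\delta-\gamma$;
the columns \eqref{new} multiplied by $\gamma$;
and $(\delta,0,0)$, $(0,0,\delta)$, and $(0,d,0)$.
The entries at $x=\pm1$ add up to $1$.
Apart from $d$, the entries at $x=0$ add up to at most $1-\delta+\gamma\le1$, so a suitable $d\ge0$ makes their sum $1$.

By Step~2, $\sum_y\min\{p_x(y),tp_{x'}(y)\}\ge1-\delta$ for all $x,x'$, which is equivalent to \eqref{DP}. Also,
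\[
J_0(p)=\delta I_0+(1-\delta-\gamma)J_0(p')+\gamma\tilde J.
\]
Letting $J_0(p')$ approach $J_0^*(\epsilon,0)$ proves the claim.
\end{proof}

\section{Dependence on the size of the disclosed data set}\label{S5}
For Theorem~\ref{size}, we show that the score of $\bar p$ dominates the score of every admissible mechanism in the convex order.

\begin{proof}[Proof of Theorem~\ref{size}]
Merging symbols of $\bar p$ gives a mechanism that satisfies \eqref{W},
because the block containing $*$ has probability at least $a/w_x$ under every $x$.
Its Fisher information is the sum in the theorem.
Conversely, let $p$ satisfy \eqref{W} with $|\Y|\le m$.
Let $z_y$ be the scores of its symbols of positive probability, and let $\bar s$ be the score of the output of $\bar p$.

\step1
We show that $\E[\hat s-c]^+\le\E[\bar s-c]^+$ for every real $c$.
Put $\phi(x):=p_x(\{y:z_y>c\})$ and $\ell:=\min\{1,\min_x\phi(x)/b(x)\}$.
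Condition \eqref{W} gives $\phi(x)/b(x)+(1-\phi(x'))/b(x')\ge1$ for all $x,x'$.
Hence $1-\phi\ge(1-\ell)b$, and so $0\le\phi-\ell b\le1-b$. Therefore
\begin{align*}
\E[\hat s-c]^+&=\ell\,\E[(s-c)b]+\E[(s-c)(\phi-\ell b)]\\
&\le\mu_*[s_*-c]^++\sum_{x\in\X}\mu_x[s_x-c]^+=\E[\bar s-c]^+.
\end{align*}

\step2
The function $\Phi(u):=\max_y(2z_yu-z_y^2)$ is an affine function plus a nonnegative combination of functions $[u-c]^+$.
Since $\E\hat s=\E\bar s=0$, Step~1 gives $J_\theta(p)=\E\Phi(\hat s)\le\E\Phi(\bar s)$.
Assign each $u\in\X\sqcup\{*\}$ to the value $z_y$ nearest to $s_u$, choosing the smaller value in a tie.
This gives at most $m$ consecutive blocks $C$, with assigned values $z_C$, and
\[
\E\Phi(\bar s)=\sum_C\sum_{u\in C}\mu_u(2z_Cs_u-z_C^2)
\le\sum_C\frac{\bigl(\sum_{u\in C}\mu_us_u\bigr)^2}{\sum_{u\in C}\mu_u}.
\]
This proves the formula. Splitting a block never decreases the last sum,
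so the partition into single symbols is optimal when $m\ge k+1$.
\end{proof}

For Theorem~\ref{trace}, we enlarge the set of mechanisms to a polytope with simple vertices.

\begin{proof}[Proof of Theorem~\ref{trace}]
Choose a parametrization whose scores at $\theta$ form an orthonormal basis of the functions of mean zero.
Parseval's identity gives
\[
1+\tr\bigl(I_\theta^{-1}J_\theta(p)\bigr)=\sum_{y=1}^m\frac{\E v_y^2}{\E v_y}=:F.
\]
Put $\eta:=1-\delta$ and $\Delta:=\delta\eta\sigma/(1-\delta\sigma)$.
We must show that the maximum of $F$ is $1+(m-1)\delta-\Delta$.
Since $\Delta\le\delta$, the upper bound holds whenever $F\le1+(m-2)\delta$.

\step1
Every $(0,\delta)$-DP mechanism can be written as
\[
v_y(x)=l_y+\delta u_y(x),\qquad l_y\ge0,\quad0\le u_y(x)\le1,\quad\sum_yv_y(x)=1.
\]
These conditions define a polytope of pairs $(l,u)$ on which $F$ is convex. It suffices to bound $F$ at a vertex.
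The sum $j:=\sum_yu_y(x)=(1-\sum_yl_y)/\delta$ does not depend on $x$.

At a vertex, at most one $l_y$ is positive, and for each $x$ at most one $u_y(x)$ lies in $(0,1)$.
Otherwise we could move mass in both directions between two such entries.
Moreover, $j$ is an integer unless $l=0$.
Indeed, if $j$ is not an integer, every $x$ has exactly one fractional entry,
and these entries could be moved together in both directions against a positive $l_y$.

Since $\E v_y^2/\E v_y\le l_y+\delta$, we have $F\le1+(m-j)\delta$, which settles $j\ge2$.
If $j=0$, then $F=1$. If $l=0$, then $j=1/\delta>1$. So only $j=1$ and $1<j<2$ remain.

\step2
Let $j=1$. After relabeling, $v_y=\delta1_{S_y}$ for $y\ge2$ with disjoint sets $S_y$, and $v_1=1-\delta1_S$ with $S=\bigcup_yS_y$.
If some $S_y$ is empty, then $F\le1+(m-2)\delta$. Otherwise $\rho:=P_\theta(S)\ge\sigma$, and
\[
F=1+(m-1)\delta-\frac{\delta\eta\rho}{1-\delta\rho}\le1+(m-1)\delta-\Delta.
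\]
The mechanism in the theorem is $(0,\delta)$-DP and has this form with $\rho=\sigma$, so it attains the bound.

\step3
Let $1<j<2$. Then $l=0$ and $\delta>\eta$.
Each $p_x$ has one entry $\delta$, one entry $\eta$, and no other nonzero entry.
If some column never takes the value $\delta$, then $F\le(m-1)\delta+\eta=1+(m-2)\delta$.
Otherwise the $m$ sets $\{v_y=\delta\}$ are nonempty and disjoint, so each has probability at most $1-\sigma$.
Then $\E v_y\le\eta+\delta(1-\sigma)=1-\delta\sigma$. Using $\sum_yP_\theta(v_y=\eta)=1$, we get
\begin{align*}
F=m\delta-\sum_y\frac{\eta(\delta-\eta)P_\theta(v_y=\eta)}{\E v_y}
&\le m\delta-\frac{\eta(\delta-\eta)}{1-\delta\sigma}\\
&=1+(m-1)\delta-\frac{\delta\eta(2-\sigma)}{1-\delta\sigma}.
\end{align*}
Since $2-\sigma\ge\sigma$, the proof is complete.
\end{proof}

\section{Related work}\label{S6}
The closest results for $\delta>0$ are the binary ones.
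Holohan et al.\ \cite{HLM} treated $|\X|=|\Y|=2$,
Kairouz et al.\ \cite{KOV} treated $|\X|=2$ with unrestricted $\Y$,
and Yoshida et al.\ \cite{YYH} introduced the weights and compared $|\Y|=2$ with $|\Y|\ge3$.
The idea of mixing disclosure with an $(\epsilon,0)$-DP mechanism is not ours.
It is the quaternary mechanism of \cite{KOV}, and Pensia et al.\ \cite{PAJL} used it on larger alphabets for hypothesis testing.
Theorem~\ref{main} adds a matching converse and the exact range of $\epsilon$ in which that converse holds for all families.
Contraction inequalities under $(\epsilon,\delta)$-DP \cite{AAC,NGH} also give converses for general $\X$,
but they do not determine the maximum for a given family.

For $\delta=0$, Kairouz et al.\ \cite{KOV} reduced the problem on a finite set to a linear program.
Ghazi et al.\ \cite{GNCI} solved it for $f$-divergences and every $\epsilon$,
by randomized response on consecutive blocks in the likelihood-ratio order.
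Their result covers the Fisher information of one parameter, which on a finite set is a multiple of a $\chi^2$-divergence.
Steinberger \cite{Steinberger} showed that the maximal Fisher information governs efficient private estimation.
Kalinin and Steinberger \cite{KS} proved that the sign mechanism is optimal for a Gaussian mean at small $\epsilon$,
so the case $\delta=0$ of Corollary~\ref{gauss} is theirs.
Amorino and Gloter found the leading term of $J^*_\theta(\epsilon,0)$ as $\epsilon\to0$ for general families \cite{AG25},
and obtained a binary optimizer under a symmetry assumption on the mechanism \cite{AG26}.
Like the arguments in \cite{KOV,KS}, our proof exhibits a feasible dual solution.
Its new ingredient is the choice of the multipliers $\beta_\pm$, $\lambda_\pm$, and $K_\pm$ for the constraints that couple the columns.

For $\epsilon=0$, equal weights, and unrestricted $\Y$, the bound $J_\theta(p)\le\delta I_\theta$
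follows from the contraction theorem of Cohen et al.\ \cite{Cohen}, and we claim no novelty for that case.
Theorem~\ref{size} adds weights and an arbitrary bound on $|\Y|$.
Its proof follows the ideas of Blackwell's comparison of dichotomies \cite{Blackwell}
and of likelihood-ratio quantization \cite{Tsitsiklis,PAJL}.
Nam et al.\ \cite{NTL} maximized the function $F$ of Section~\ref{S5} for $m=2$ and the uniform distribution under $(\epsilon,\delta)$-DP,
by listing the extreme points.
Theorem~\ref{trace} extends the $\epsilon=0$ case of that computation to larger $m$ and all distributions.
It does not require the extreme points of the $(0,\delta)$-DP polytope,
which Rawat et al.\ \cite{RVKS} have classified for $|\X|\le3$.

\section{Concluding remarks}\label{S7}
We have shown that the formula $\delta I_\theta+(1-\delta)B_\theta(\epsilon)$ gives the maximum Fisher information
for all one-parameter families and all $\delta$ if and only if $e^\epsilon\le\sqrt2$.
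The optimal threshold set generally depends on $\theta$, so using it requires a preliminary estimate.
Such dependence was anticipated in \cite{YYH} for $|\X|\ge3$.
Theorem~\ref{size} shows that it does not arise under the $l^1$-norm constraint once $|\Y|>|\X|$.

We have not determined the maximum for $e^\epsilon>\sqrt2$ and $\delta>0$.
Section~\ref{S4} shows that a general solution in that range needs mechanisms other than
disclosure mixed with an $(\epsilon,0)$-DP mechanism.
We also leave open the extensions of Theorems~\ref{size} and~\ref{trace} to $\epsilon>0$.

\end{document}
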